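# Residual projection for additive quantile regression: population-level convergence and a three-machine counterexample

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual projection fits a regression to vertically partitioned data by letting each machine repeatedly regress the current residual on its own covariates. For squared loss it always reaches the best additive fit. We ask whether this remains true for quantile regression, at the population level and with unrestricted local fits. We study both the parallel method PIQR of Fan, Li and Lin and ordinary backfitting.

With three machines the answer is no. For every quantile level, and every integrable continuous error distribution with a unique quantile at that level, we construct a correctly specified model with bounded components and a well-conditioned design. On an event of fixed positive probability, equally weighted PIQR stays far from the truth forever. For the median with uniform errors, the same design defeats every fixed choice of weights, and also backfitting. A finite version has bounded condition number, yet equally weighted PIQR needs a number of rounds exponential in the number of features.

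We also prove two global convergence theorems for responses with a bounded conditional density. With two machines and a bounded optimal fit, the excess risk after $k$ rounds is $O(1/k)$ under every covariate distribution. With any number of machines, the risk converges to its infimum if the design is well conditioned and rare events at different machines seldom coincide.

**Keywords** Additive model · Backfitting · Quantile regression · Residual projection · Tail dependence · Vertically partitioned data

## 1 Introduction

When different institutions hold different covariates of the same individuals, a joint regression can be fitted by exchanging residuals. Each machine explains what it can of the current residual and returns the remainder. Fan et al. (2023) brought this idea to quantile regression (QR). In their algorithm, PIQR, the machines solve local QR problems in parallel and a center combines the results with fixed weights. They analyzed linear models under a bound on the eigenvalues of the design, and expected the method to extend to nonparametric QR. They left that extension, and the influence of the weights, for later study.

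Both questions rest on a more basic one. Suppose that there is no sampling error and that each machine can fit any function of its own covariates. Does repeated removal of conditional quantiles then find the best additive quantile function?

There are good reasons to expect that it does. The corresponding statement for conditional means is classical. The familiar obstacle for the check loss is its kink, at which block coordinate methods can stall, and the kink disappears from the population risk when the response is continuous.

We show that the expectation is nevertheless wrong, even with Gaussian errors and a well-conditioned design. We also prove that the failure needs both a third machine and dependence between rare events.

### 1.1 Related works

For squared loss, convergence of successive residual fitting is the theorem of von Neumann (1950) and Halperin (1962). The convergence is geometric when the sum of the local model spaces is closed (Deutsch 2001). Breiman and Friedman (1985) and Buja et al. (1989) developed the statistical theory, the former under compactness of the conditional expectation operators. Miao et al. (2020) studied the parallel form for linear inverse problems.

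For other norms, Deutsch (1979) and Pinkus (2015) proved convergence when the space is uniformly convex and uniformly smooth and the sum is closed. Bargetz and Medjic (2020) obtained rates. These results do not cover the check loss.

The $L_1$ form of the algorithm of Diliberto and Straus (1951), which for tables is the median polish of Tukey (1977), is treated on product spaces by Light and Cheney (1985). Its known failures come from nondifferentiability, as do the usual failures of block coordinate descent on convex problems (Tseng 2001).

The closest statistical work is Lee et al. (2010). They derive the asymptotic distribution of kernel backfitting in additive quantile models, starting from an estimator that is already close to the truth. Our question is global: the algorithm starts at zero.

### 1.2 Contribution

All results concern population iterations with unrestricted local fits.

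- **Failure with three machines.** We give a correctly specified, well-conditioned model with bounded components in which the fit does not converge to the truth in probability (Theorem 1).
  - For equal weights, this holds at every quantile level and for every integrable continuous error distribution with a unique quantile at that level.
  - For the median with uniform errors, it holds for all fixed weights and for backfitting. Retuning the weights is therefore not a general remedy.
  - With finitely many features and equal weights, the error persists for exponentially many rounds, although the condition number stays bounded (Theorem 2).
- **Convergence with two machines.** If the conditional density and the optimal components are bounded, the excess risk is $O(1/k)$ with no condition on the covariates (Theorem 3).
- **Convergence with any number of machines.** A bounded conditional density, a well-conditioned design and weak tail dependence give global convergence of the risk. The model need not be correctly specified or bounded (Theorem 4).

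### 1.3 Organization

Section 2 defines the algorithms, and Sect. 3 constructs the three-machine design. Section 4 states the theorems, and Sect. 5 discusses them. Complete proofs follow in the Supplementary Information.

## 2 The residual projection framework for additive QR

This section sets up the population form of the algorithms.

Machine $m$ holds a random vector $X_m$, for $m=1,\dots,M$ with $M\ge2$. The response satisfies $E|Y|<\infty$. Fix $\tau\in(0,1)$, and put $\tau_0=\min(\tau,1-\tau)$ and $\rho_\tau(t)=t\{\tau-\mathbb I(t<0)\}$. The aim is to minimize

$$R(F)=E\rho_\tau(Y-F),\qquad F=\sum_{m=1}^M f_m(X_m),$$

over integrable components $f_m$. Let $R^*$ be the infimum.

The best local fit to a residual $e$ is its conditional $\tau$-quantile $Q_\tau(e\mid X_m)$. When this quantile is not unique, we take the one closest to zero. By Markov's inequality,

$$|Q_\tau(e\mid X_m)|\le E(|e|\mid X_m)/\tau_0, \tag{1}$$

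so all iterates below are integrable.

**Algorithm 1** Residual projection for additive QR.

Start from $f_1=\dots=f_M=0$, and write $F^{(k)}$ for the fit after $k$ rounds. In each round, machine $m$ receives an *input* residual $e_m$, computes $\delta_m=Q_\tau(e_m\mid X_m)$, and replaces $f_m$ by $f_m+w_m\delta_m$. We call $e_m-\delta_m$ its *output*.

- *PIQR.* All inputs equal $Y-F^{(k)}$. The weights $w_m$ are fixed and positive, and sum to one.
- *Backfitting.* All $w_m$ equal one. The first input is $Y-F^{(k)}$, and each later input is the preceding output.

Fan et al. (2023) fit $w_me_m$ instead of scaling the fit to $e_m$. The two are the same by positive homogeneity of $\rho_\tau$. Here every machine may fit a constant.

Put $w=\min_m w_m$. For either algorithm and any convex functional $\mathcal E$ of the residual, the change of $\mathcal E$ over one round is at most

$$\sum_m w_m\{\mathcal E(e_m-\delta_m)-\mathcal E(e_m)\}. \tag{2}$$

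This follows from Jensen's inequality for PIQR and from telescoping for backfitting. In particular, the risk never increases.

## 3 A well-conditioned design for three machines

This section constructs the model on which Algorithm 1 fails.

Let the error $\xi$ have a continuous distribution, a finite mean, and the unique $\tau$-quantile $0$. Then

$$\psi(t)=\tau-P(\xi\le -t)$$

is continuous and nondecreasing, and vanishes only at $0$. Let $q$ be the smallest number in $[1,\infty)$ with $P(|\xi|>q)\le\tau_0/8$. For $n\ge0$, define

$$q_n=(n+1)q,\qquad \varepsilon_n=\tfrac34\,2^{-n}+\frac{P(|\xi|>q_n)}{\tau_0},\qquad \beta_n=\prod_{i\ge n}(1-\varepsilon_i)^{-1}.$$

We have $\varepsilon_n\le7/8$, and $\sum_n\varepsilon_n<\infty$ because $E|\xi|<\infty$. Hence $1\le\beta_n\le\beta_0<\infty$. Let $\kappa_n=\tau$ for odd $n$ and $\kappa_n=1-\tau$ for even $n$, and set

$$\pi_n=2^{-n}\beta_n/\kappa_n,\qquad \alpha=\min\{\psi(1),-\psi(-1)\}>0 .$$

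The vector $X=(X_1,X_2,X_3)$ takes the following values, which we call cells, with probabilities proportional to the stated masses.

- The cell $o=(0,0,0)$ has mass $\alpha$.
- For $n\ge0$ and $j\in\{1,2,3\}$, the cell $(n,j)$ has $j$th coordinate $n+1$ and both other coordinates equal to $n$. It has mass $\pi_n$. These three cells form *layer* $n$.

For an amplitude $A>0$ and $\xi$ independent of $X$, let

$$Y=F^*+\xi,\qquad F^*=\sum_{m=1}^3f^*(X_m),\qquad f^*(0)=-\frac A4,\quad f^*(1)=\frac A2,\quad f^*(n)=0\ \ (n\ge2). \tag{3}$$

Thus $F^*$ is the conditional $\tau$-quantile of $Y$. It equals $-3A/4$ at $o$, equals $A$ on layer 1, and vanishes elsewhere.

The *design of depth* $D\ge2$ is a finite version. It keeps $o$ and the layers $n<D$, and replaces all other layers by the single cell $(D,D,D)$ with mass $2\pi_D$.

Every residual has the form $\xi+r$, where $r=F^*-F$ is the error of the fit. In the infinite design, the local fit $\delta$ of machine $m$ at the value $X_m=n$ solves

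$$\pi_{n-1}\psi(r_{n-1,m}-\delta)+\pi_n\sum_{j\ne m}\psi(r_{n,j}-\delta)=0\qquad(n\ge1), \tag{4}$$

$$\alpha\psi(r_o-\delta)+\pi_0\sum_{j\ne m}\psi(r_{0,j}-\delta)=0\qquad(n=0). \tag{5}$$

If all errors in one of these equations vanish, then $\delta=0$. Every iterate therefore has finitely supported components.

The masses are chosen so that a large error in the first term of (4) just outweighs the other two terms. The local fit then passes that error to the next layer. Each cell there receives it from two machines, so the error doubles while its probability halves. The loss is carried outward almost undiminished, and the fitted values left behind prevent the error at $o$ from being corrected.

## 4 The convergence theory of residual projection

This section states when Algorithm 1 fails and when it succeeds. We use three conditions.

**Assumption 1** Given $(X_1,\dots,X_M)$, the response has a density bounded by a constant $L$.

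**Assumption 2** There is $c_0>0$ such that, for all square-integrable $g_m$,

$$\operatorname{Var}\Big(\sum_m g_m(X_m)\Big)\ge c_0\sum_m\operatorname{Var}g_m(X_m).$$

**Assumption 3** There is $p_0>0$ with the following property. For $m\ne l$ and all events $S\in\sigma(X_m)$ and $T\in\sigma(X_l)$ of probability at most $p_0$,

$$P(S\cap T)\le\frac{\tau_0}{2M^5}\{P(S)+P(T)\}.$$

Assumption 2 is the population counterpart of the eigenvalue condition of Fan et al. (2023). Once each machine has centered and whitened its own features, the joint covariance has spectrum in $[c_0,M]$. Under this condition the least squares version of Algorithm 1 converges geometrically. Assumption 3 limits tail dependence.

Our main result shows that Assumption 2 is not enough for QR.

**Theorem 1** *The infinite design of Sect. 3 satisfies Assumption 2. Consider model (3) in either of the following cases.*

*(a) The level $\tau$ and the error $\xi$ are arbitrary as in Sect. 3, and the algorithm is PIQR with $w_1=w_2=w_3=1/3$.*

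*(b) The level is $\tau=1/2$, the error is uniform on $[-1,1]$, and the algorithm is backfitting or PIQR with any fixed positive weights.*

*There is $A_0$, depending only on $\tau$, the law of $\xi$ and the weights, such that for every $A\ge A_0$,*

$$F^{(k)}(o)-F^*(o)\ge A/4\qquad\text{for all }k\ge0 .$$

*Consequently, no subsequence of $F^{(k)}$ converges to $F^*$ in probability, and $\inf_kR(F^{(k)})>R^*$.*

***Proof*** See Sects. S.1–S.3. □

Case (a) includes Gaussian errors. For these, Assumption 1 holds, the risk is smooth and strictly convex in $F$, and every local fit is unique.

Discreteness of the covariates is not essential. Partition $[0,1]$ into intervals of lengths $P(X_m=n)$, and replace each coordinate by an independent uniform point of its interval. The covariates then have a joint density with uniform marginals, and the iterates do not change.

The obstruction is also visible with finitely many features.

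**Theorem 2** *The design of depth $D$ satisfies Assumption 2 with a constant independent of $D$. In case (a) of Theorem 1, there is $A_0$ independent of $D$ such that, on this design and for $A\ge A_0$,*

$$F^{(k)}(o)-F^*(o)\ge A/4\qquad\text{for all }k\le 2^D/D .$$

***Proof*** See Sects. S.1 and S.2. □

This is a linear QR model with $3(D+1)$ indicator features. Least squares contracts on it at a rate independent of $D$, whereas PIQR needs exponentially many rounds.

The next theorem shows that three is the smallest number of machines for an example with bounded components and a bounded error density.

**Theorem 3** *Let $M=2$ and let Assumption 1 hold. Suppose that $R$ has a minimizer $f_1^*+f_2^*$ with $|f_1^*|,|f_2^*|\le B$. For every joint law of $(X_1,X_2)$, both algorithms satisfy $\|f_m^{(k)}-f_m^*\|_\infty\le B$ and*

$$R(F^{(k)})-R^*\le\frac{16LB^2}{wk},\qquad k\ge1 .$$

***Proof*** See Sect. S.4. □

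With more machines, convergence is restored by controlling tail dependence.

**Theorem 4** *Let $M\ge2$ and let Assumptions 1–3 hold. Then $R(F^{(k)})\to R^*$ for both algorithms. If also $EY^2<\infty$, then $R(F^{(k)})-R^*=O(1/k)$.*

***Proof*** See Sect. S.5. □

Theorem 4 covers the classical setting of Breiman and Friedman (1985). Suppose that the conditional expectation operators $L_2(X_l)\to L_2(X_m)$, $l\ne m$, are compact, and that only constant components can sum to zero.

- The covariance operator of the centered components is then the identity plus a compact operator, and it is injective. This gives Assumption 2.
- As $P(T)\to0$, the functions $\mathbb I_T/\sqrt{P(T)}$ tend weakly to zero. Compactness yields $P(S\cap T)=o(\sqrt{P(S)P(T)})$ uniformly, which gives Assumption 3.

Jointly Gaussian covariates with a nonsingular covariance matrix are an example. Theorem 1 shows that Assumption 3 cannot be removed.

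## 5 Conclusion and discussion

Residual projection does not carry over from means to quantiles under an eigenvalue condition alone. This is so even without kinks, sampling error or misspecification. With two machines, a local fit cannot enlarge the largest component error. With three, errors can double as they move to rarer events, and a loss of linear growth does not penalize this. Weak tail dependence prevents that movement and gives global convergence for any number of machines.

Several questions remain. Our counterexample for unequal weights and for backfitting uses the median and uniform errors, and we do not treat adaptively chosen weights. The constant in Assumption 3 has not been optimized. We also do not know whether boundedness can be dropped from Theorem 3. Finally, a sample version of the positive results would have to account for the error of the local estimators.

## Supplementary Information

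The letters $c$ and $C$ denote positive constants that may change from line to line. In Sects. S.1–S.3 they do not depend on $A$, $k$, $n$ or $D$.

Let $J$ be the $3\times3$ matrix with zeros on the diagonal and ones elsewhere. Write $a=a^\parallel+a^\perp$ for the decomposition of $a\in\mathbb R^3$ along $(1,1,1)$ and its orthogonal complement. Then $Ja=2a^\parallel-a^\perp$.

### S.1 Conditioning of the design

**Lemma 1** *The designs of Sect. 3 satisfy Assumption 2 with a common constant.*

***Proof*** Consider the infinite design first. Let $G=\sum_mg_m(X_m)$ with square-integrable components, and put $\mathbf g_n=(g_1(n),g_2(n),g_3(n))$. By adding constants to the components, we may assume that $EG=0$ and $\mathbf g_0^\perp=0$.

The values of $G$ on layer $n$ form the vector $\mathbf G_n=\mathbf g_{n+1}+J\mathbf g_n$. Hence

$$\mathbf G_n^\parallel=\mathbf g_{n+1}^\parallel+2\mathbf g_n^\parallel,\qquad \mathbf G_n^\perp=\mathbf g_{n+1}^\perp-\mathbf g_n^\perp .$$

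Use the norm $\|\mathbf g\|^2=\sum_n2^{-n}|\mathbf g_n|^2$. The shift $(\mathbf g_n)\mapsto(\mathbf g_{n+1})$ multiplies this norm by at most $\sqrt2$, and by exactly $\sqrt2$ if the first term is zero. Therefore

$$\|\mathbf G^\parallel\|\ge(2-\sqrt2)\|\mathbf g^\parallel\|,\qquad \|\mathbf G^\perp\|\ge(\sqrt2-1)\|\mathbf g^\perp\| .$$

Both $\pi_n$ and $P(X_m=n)$ are comparable to $2^{-n}$. It follows that $\sum_m\operatorname{Var}g_m\le C\|\mathbf g\|^2\le C\,EG^2$.

For depth $D$, normalize in the same way and extend the sequence by $\mathbf g_n=\mathbf g_D^\perp$ for $n>D$. Then $\mathbf G_n=0$ for $n>D$, and each entry of $\mathbf G_D$ equals $\frac23G(D,D,D)$. The same inequalities apply. □

### S.2 Proofs of Theorem 1(a) and Theorem 2

By symmetry, the three fitted components coincide in every round. Write $h=f^*-f_m$. The error on layer $n$ is then $r_n=h(n+1)+2h(n)$, and $r_o=3h(0)$. Put

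$$\sigma_n=(-1)^{n+1},\qquad x_n=\sigma_nr_n,\qquad \mu_n=2^{-n}x_n .$$

Initially $x_1=A$ and all other $x_n$ are zero. Since $h$ has finite support, telescoping gives

$$\sum_{n\ge0}\mu_n=-2h(0)=-\tfrac23\,r_o . \tag{6}$$

Define $\Lambda_n(x)=2^n\pi_n\sigma_n\psi(\sigma_nx)$. This function is nondecreasing, vanishes at $0$, and has supremum $\beta_n$. Let $\sigma_nd_n$ be the local fit at the value $n+1$. Equation (4) becomes

$$\Lambda_n(x_n-d_n)=\Lambda_{n+1}(x_{n+1}+d_n). \tag{7}$$

On a cell of layer $n\ge1$, the signed error is $x_n-d_n$ in one output and $x_n+d_{n-1}$ in the other two. One round therefore replaces $\mu_n$ by

$$\mu_n-\tfrac13\,2^{-n}d_n+\tfrac13\,2^{-(n-1)}d_{n-1}\qquad(n\ge1). \tag{8}$$

*Step 1: large errors move outward.* The common value in (7) is at most $\beta_{n+1}$, and

$$\beta_{n+1}=(1-\varepsilon_n)\beta_n<\beta_n\{1-P(|\xi|>q_n)/\tau_0\}\le\Lambda_n(q_n).$$

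Hence

$$d_n\ge x_n-q_n . \tag{9}$$

*Step 2: large errors of the opposite sign never arise.* We claim that $\Lambda_n(x_n)\ge-\alpha/2$ for all $n$ in every round. This holds initially. Suppose that it holds at the start of a round.

The common value in (7) is at least $\Lambda_n(x_n)$ if $d_n\le0$, and at least $\Lambda_{n+1}(x_{n+1})$ if $d_n\ge0$. In either case it is at least $-\alpha/2$. By (5) and $|\psi|\le1$, the local fit at the value $0$ leaves a signed error $x$ on layer 0 with $|\Lambda_0(x)|\le\alpha/2$.

All three outputs on a cell of layer $n$ thus lie in the half-line $\{x:\Lambda_n(x)\ge-\alpha/2\}$. So does their average, which proves the claim. Since $2^n\pi_n\ge1$, we have $\Lambda_n(-1)\le-\alpha$. Consequently

$$\mu_n\ge-2^{-n}\qquad\text{in every round.} \tag{10}$$

*Step 3: a fixed share of the error never returns.* Define

$$\lambda_k(n)=\big(1-(6/5)^k2^{-n}\big)_+,\qquad W_k=\sum_{n\ge0}\lambda_k(n)\mu_n^{(k)} .$$

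The function $\lambda_k$ is nondecreasing, takes values in $[0,1]$, and vanishes at $0$. Also $W_0=A/4$. Put $\bar\lambda(n)=\frac23\lambda_{k+1}(n)+\frac13\lambda_{k+1}(n+1)$. Convexity of the positive part and monotonicity give

$$\lambda_k(n)\le\bar\lambda(n)\le\lambda_{k+1}(n+1).$$

Sum (8) by parts, and then apply (9) and (10):

$$\begin{aligned}
W_{k+1}&=\sum_{n\ge0}\Big[\lambda_{k+1}(n)\mu_n^{(k)}+\tfrac13\{\lambda_{k+1}(n+1)-\lambda_{k+1}(n)\}2^{-n}d_n\Big]\\
&\ge\sum_{n\ge0}\bar\lambda(n)\mu_n^{(k)}-\sum_{n\ge0}\lambda_{k+1}(n+1)2^{-n}q_n\\
&\ge W_k-\sum_{n\ge0}\lambda_{k+1}(n+1)2^{-n}(1+q_n).
\end{aligned}$$

Because $(6/5)^4>2$, the factor $\lambda_{k+1}(n+1)$ is nonzero for at most $4(n+1)$ values of $k$. Hence, for all $k$,

$$W_k\ge \frac A4-\sum_{n\ge0}4(n+1)(1+q_n)2^{-n}\ge\frac A4-C .$$

By (10), $\sum_n\mu_n^{(k)}\ge W_k-2$. Identity (6) now gives $r_o\le-3A/8+C$, which is at most $-A/4$ for large $A$.

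For the statement about the risk, put $\varphi(t)=\int_0^t\psi$. This function is convex and is positive for $t\ne0$. Since $R(F)-R(F^*)=E\varphi(r)$, the excess risk is at least $P(X=o)\varphi(-A/4)>0$. This proves Theorem 1(a).

*Finite depth.* Put $x_D=\sigma_D\,r(D,D,D)$ and $\mu_D=\frac23\,2^{-D}x_D$. Identity (6) holds with the sum restricted to $n\le D$. The last cell has mass $2\pi_D$, so (7) holds for all $n<D$, and Steps 1 and 2 are unchanged. One round adds $\frac13\,2^{-(D-1)}d_{D-1}$ to $\mu_D$.

In Step 3, redefine $\lambda_k(D)=1$ for all $k$. The only additional loss comes from $n=D-1$, and it is at most $2^{1-D}(1+qD)$ per round. Over $2^D/D$ rounds this totals at most $2(1+q)$. This proves Theorem 2. □

### S.3 Proof of Theorem 1(b)

Here $\psi(t)=t/2$ on $[-1,1]$ and $\psi(t)=\pm1/2$ outside this interval. The constants of Sect. 3 satisfy

$$\alpha=\tfrac12,\qquad \varepsilon_n=\tfrac34\,2^{-n},\qquad \pi_n=2^{1-n}\beta_n,\qquad 2\pi_{n+1}=(1-\varepsilon_n)\pi_n .$$

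Symmetry is no longer available. We use an exponentially weighted energy instead, a device familiar from Combes and Thomas (1973).

*Step 1: a modified iteration.* Replace $\psi(r_o-\delta)$ in (5) by the constant $-1/2$. Step 4 will show that this changes nothing when $A$ is large.

Put $t_n=(-1)^n/(8\beta_n)$. Then

$$|t_n|\le\tfrac18,\qquad 2\pi_0\psi(t_0)=\alpha/2,\qquad \pi_{n-1}\psi(t_{n-1})+2\pi_n\psi(t_n)=0\quad(n\ge1).$$

Define $\psi_n(t)=\psi(t)-\psi(t_n)$ and $\varphi_n(t)=\int_{t_n}^t\psi_n$. Uniformly in $n$, the function $\varphi_n(t)$ is comparable to $\ell(t-t_n)$, where $\ell(z)=\min(z^2,|z|)$. Moreover,

$$\varphi_n(t)=\psi_n(t)^2=(t-t_n)^2/4\qquad(|t|\le1). \tag{11}$$

In a given round, let $u^m$ and $v^m$ be the arrays of errors on the cells $(n,j)$ in the input and output of machine $m$. Let $\delta_{n,m}$ be its local fit at the value $n$. For an array $r$, write $\Psi(r)=(\psi_n(r_{n,j}))_{n,j}$.

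Call an array $z$ *$m$-balanced* if

$$\pi_{n-1}z_{n-1,m}+\pi_n\sum_{j\ne m}z_{n,j}=0\qquad\text{for all }n\ge0,$$

where the first term is absent for $n=0$. The modified local equations say exactly that $\Psi(v^m)$ is $m$-balanced.

Equation (4) gives $|\psi(v^m_{n,m})|\le(1-\varepsilon_n)/2$. Thus

$$|v^m_{n,m}|<1\quad(n\ge0),\qquad |v^m_{0,m}|\le1/4 . \tag{12}$$

Next, all errors on layer 0 stay within $1/2$ of $t_0$. This holds initially. If it holds for $u^m$, the modified equation at the value $0$ has the solution

$$\delta_{0,m}=\tfrac12\sum_{j\ne m}(u^m_{0,j}-t_0). \tag{13}$$

The two affected errors become $t_0$ plus or minus half their difference, and the third is covered by (12). Averaging preserves the bound.

At each of these solutions, some term of the local equation has its argument in $(-1,1)$, where $\psi$ is strictly increasing. The solutions are therefore unique.

*Step 2: nearly balanced arrays are small.* For $\theta\in[4/5,1)$, put $\|z\|_\theta^2=\sum_{n,j}\theta^n\pi_nz_{n,j}^2$.

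**Lemma 2** *Let $z,z^1,z^2,z^3$ be bounded arrays, and let each $z^m$ be $m$-balanced. Then $\|z\|_\theta^2\le C\sum_m\|z-z^m\|_\theta^2$, with $C$ independent of $\theta$.*

***Proof*** Put $a_n=\pi_n(z_{n,j})_j$, $a_{-1}=0$ and $b_n=a_{n-1}+Ja_n$. Use the norm $|a|_*^2=\sum_{n\ge0}(2\theta)^n|a_n|^2$, which is comparable to $\|z\|_\theta^2$.

The $m$th coordinate of $b_n$ does not change when $z$ is replaced by $z-z^m$. Hence $|b|_*^2\le C\sum_m\|z-z^m\|_\theta^2$.

The shift $(a_n)\mapsto(a_{n-1})$ multiplies $|\cdot|_*$ by exactly $\sqrt{2\theta}$. Therefore

$$|b^\parallel|_*\ge(2-\sqrt{2\theta})|a^\parallel|_*,\qquad |b^\perp|_*\ge(\sqrt{2\theta}-1)|a^\perp|_* .$$

Both factors are at least $1/4$. □

Put $\Delta=\sum_m\|\Psi(u^m)-\Psi(v^m)\|_\theta^2$. Let $z$ be any input or output array of the round. In either algorithm, the triangle inequality gives $\|\Psi(z)-\Psi(v^m)\|_\theta^2\le3\Delta$ for every $m$. By Lemma 2,

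$$\|\Psi(z)\|_\theta^2\le C_1\Delta, \tag{14}$$

where $C_1$ does not depend on $\theta$.

*Step 3: the weighted energy decays geometrically.* Define

$$\mathcal E(r)=\sum_{n,j}\theta^n\pi_n\varphi_n(r_{n,j}),\qquad P_m=\sum_n\theta^n\pi_n\varphi_n(u^m_{n,m}).$$

Each $\varphi_n$ is convex with a $\frac12$-Lipschitz derivative, so

$$\varphi_n(u)-\varphi_n(v)\ge\psi_n(v)(u-v)+\{\psi_n(u)-\psi_n(v)\}^2 .$$

Sum these inequalities, with the cell masses, over the cells other than $o$ on which $X_m=n$. The linear terms cancel, because $u^m-v^m$ is constant there and $\Psi(v^m)$ is $m$-balanced. Then multiply by $\theta^n$ and sum over $n$.

In this sum the cell $(n,m)$ receives the factor $\theta^{n+1}$, whereas its factor in $\mathcal E$ is $\theta^{n+1}+(1-\theta)\theta^n$. Every other cell receives its factor in $\mathcal E$. Using (11) and (12) for the difference, we obtain

$$\mathcal E(v^m)-\mathcal E(u^m)\le-\theta\|\Psi(u^m)-\Psi(v^m)\|_\theta^2+(1-\theta)\|\Psi(v^m)\|_\theta^2-(1-\theta)P_m .$$

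Fix $\theta$ so close to one that $3(1-\theta)C_1\le\theta w/2$. By (2) and (14),

$$\mathcal E(r^{(k+1)})\le\mathcal E(r^{(k)})-c\Big(\Delta+\sum_mP_m\Big). \tag{15}$$

We claim that also

$$\mathcal E(r^{(k)})\le C\Big(\Delta+\sum_mP_m\Big). \tag{16}$$

For PIQR this is immediate, since $\sum_mP_m=\mathcal E(r^{(k)})$. For backfitting, layer 0 is controlled by (11) and (14). For $n\ge1$,

$$r^{(k)}_{n,j}-t_n=(u^j_{n,j}-t_n)+\sum_{m<j}\big\{(u^m_{n-1,m}-t_{n-1})-(v^m_{n-1,m}-t_{n-1})\big\}.$$

Apply $\ell(a+b)\le4\ell(a)+4\ell(b)$ and sum with the weights $\theta^n\pi_n$. The input terms contribute at most $C\sum_mP_m$. The output terms contribute at most $C\Delta$, by (11), (12) and (14). This proves (16).

For $A\ge1$ we have $\mathcal E(r^{(0)})\le CA$. By (15) and (16), both $\mathcal E(r^{(k)})$ and the value of $\Delta$ in round $k$ are at most $CAe^{-ck}$.

*Step 4: the fit at $o$ hardly moves.* By (11), (13) and (14), $|\delta_{0,m}|\le C\sqrt\Delta$. The sum of $|\delta_{0,m}|$ over all machines and all rounds is therefore at most $C\sqrt A$.

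In every input and output, the error at $o$ thus lies within $C\sqrt A$ of its initial value $-3A/4$. For large $A$ it is below both $-1$ and $-A/4$. Then $\psi$ equals $-1/2$ at $o$, so the modified local fits solve the original equation (5). They are its only solutions, by the strict monotonicity noted in Step 1.

The two iterations coincide, and $r_o\le-A/4$ in every round. The statement about the risk follows as in Sect. S.2. □

### S.4 Proof of Theorem 3

Under Assumption 1, define

$$s(F)=\tau-P(Y\le F\mid X_1,\dots,X_M),\qquad \gamma_k=\max_m\big\|E\{s(F^{(k)})\mid X_m\}\big\|_2 .$$

**Lemma 3** *For any $M$ and either algorithm,*

$$R(F^{(k)})-R(F^{(k+1)})\ge\frac{w}{2LM}\gamma_k^2 . \tag{17}$$

*For every $G=\sum_mg_m(X_m)$ with integrable components,*

$$R(F^{(k)})-R(G)\le\sum_mE\Big[E\{s(F^{(k)})\mid X_m\}\,(g_m-f_m^{(k)})\Big]. \tag{18}$$

***Proof*** Given the covariates, the expected check loss is a convex function of the fitted value. Its derivative is $-s$, which is $L$-Lipschitz. Convexity gives (18).

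Let $F_m$ and $F_m'$ be the fits corresponding to the input and output of machine $m$. Then $E\{s(F'_m)\mid X_m\}=0$, and $F_m'-F_m$ is an integrable function of $X_m$. The standard inequality for convex functions with Lipschitz derivative gives

$$R(F_m)-R(F'_m)\ge\frac1{2L}\|s(F_m)-s(F_m')\|_2^2 .$$

In either algorithm,

$$\big\|E\{s(F^{(k)})\mid X_m\}\big\|_2^2\le\|s(F^{(k)})-s(F'_m)\|_2^2\le M\sum_l\|s(F_l)-s(F'_l)\|_2^2 .$$

Together with (2), these inequalities prove (17). □

We also use a recursion that is standard for block descent methods (Beck and Tetruashvili 2013). If $a_k\ge0$ and $a_k-a_{k+1}\ge ca_k^2$, then $a_k\le1/(ck)$. Indeed, $1/a_{k+1}-1/a_k\ge c$ as long as the terms are positive.

Now let $M=2$. The uniform bound rests on monotonicity of quantiles, as in the classical analysis of the Diliberto–Straus algorithm (Light and Cheney 1985).

Put $e^*=Y-f_1^*-f_2^*$ and $h_m=f_m^*-f_m$. Optimality gives $P(e^*\le0\mid X_m)=\tau$. Suppose that $|h_1|,|h_2|\le B$, as is true initially. Then

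$$P(e^*+h_2\le-B\mid X_1)\le\tau\le P(e^*+h_2\le B\mid X_1).$$

Hence the interval of conditional $\tau$-quantiles of $e^*+h_2$ meets $[-B,B]$.

The local fit is $\delta_1=h_1+t$, where $t$ is the point of that interval closest to $-h_1$. Since $-h_1\in[-B,B]$, we have $|t|\le B$, that is, $|h_1-\delta_1|\le B$. The same holds for machine 2, and weighting preserves the bounds. They therefore hold in all rounds.

By (18), $R(F^{(k)})-R^*\le2B\gamma_k$. By (17), the excess risk satisfies the recursion with $c=w/(16LB^2)$. □

### S.5 Proof of Theorem 4

The main task is to show that the components stay uniformly integrable.

**Lemma 4** *Let Assumption 3 hold, and let $\|Z\|_1+\sum_{l\ne m}\|g_l(X_l)\|_1\le K$. Let $T$ be any conditional $\tau$-quantile of $Z-\sum_{l\ne m}g_l$ given $X_m$. For $t\ge t_0=K/(\tau_0p_0)$,*

$$P(|T|>Mt)\le\frac2{\tau_0}P(|Z|>t)+M^{-5}\sum_{l\ne m}P(|g_l|>t). \tag{19}$$

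***Proof*** Put $S=\{|T|>Mt\}$ and $S_l=\{|g_l|>t\}$. On $S$, the conditional probability that $|Z-\sum_{l\ne m}g_l|>Mt$ is at least $\tau_0$. Hence

$$\tau_0P(S)\le P(|Z|>t)+\sum_{l\ne m}P(S\cap S_l).$$

By Markov's inequality, $S$ and all $S_l$ have probability at most $p_0$. Apply Assumption 3 to each intersection. The resulting multiples of $P(S)$ total at most $\tau_0P(S)/2$, and moving them to the left gives (19). □

**Lemma 5** *Under Assumptions 2 and 3, all integrable components satisfy*

$$\sum_m\|g_m-Eg_m\|_1\le C\Big\|\sum_mg_m\Big\|_1 .$$

***Proof*** Centering at most doubles the norm on the right. We may therefore assume that $Eg_m=0$ and $\sum_m\|g_m\|_1=1$. We must bound $\|G\|_1$ from below, where $G=\sum_mg_m$.

The function $g_m$ is its own conditional quantile given $X_m$. Thus Lemma 4 applies with $Z=G$, $T=g_m$ and $K=2$. Put $I(t)=\sum_mE(|g_m|-t)_+$. Summing (19) over $m$ and integrating gives

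$$I(Mt)\le\frac{2M^2}{\tau_0}\|G\|_1+M^{-3}I(t)\qquad(t\ge t_0).$$

For $t=M^it_0$, it follows that $I(t)\le M^{-3i}+4M^2\|G\|_1/\tau_0$.

Let $\bar g_m$ be $g_m$ clipped to $[-t,t]$. Then $\|\sum_m\bar g_m\|_2^2\le Mt\{\|G\|_1+I(t)\}$. By Assumption 2,

$$1\le2I(t)+\sum_m\|\bar g_m-E\bar g_m\|_1\le2I(t)+\Big[\frac{M^2t}{c_0}\{\|G\|_1+I(t)\}\Big]^{1/2}.$$

Since $tM^{-3i}=t_0M^{-2i}$, we can fix $i$ so that the right side is at most $\frac12+C\|G\|_1^{1/2}$. This bounds $\|G\|_1$ from below. □

*Step 1: bounds in $L_1$.* Every input residual has expected check loss at most $R(0)$, and hence $L_1$ norm at most $R(0)/\tau_0$. By (1), all local fits are bounded in $L_1$.

The algorithm depends on the components only through their sum. At the start of each round we may therefore add constants with sum zero, so that all components have the same mean. By Lemma 5, the components are then bounded in $L_1$, uniformly over and within rounds. The added constants are uniformly bounded as well.

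*Step 2: uniform integrability.* Choose $b_i\ge2^i$, for $i\ge1$, such that $E\{|Y|\min(|Y|/b_i,1)\}\le2^{-i}$. Define $\Phi$ on $[0,\infty)$ by

$$\Phi(0)=0,\qquad \Phi'(t)=\sum_i\min(t/b_i,1).$$

Then $\Phi$ is convex, $\Phi(t)/t\to\infty$, and $E\Phi(|Y|)<\infty$. Also $\Phi'(at)\le a\Phi'(t)$ and $\Phi(at)\le a^2\Phi(t)$ for $a\ge1$. If $EY^2<\infty$, take $\Phi(t)=t^2$ instead, which has the same properties.

The full local update $T_m=f_m+\delta_m$ is a conditional $\tau$-quantile of $Y-\sum_{l\ne m}f_l$, formed with the components in the input of machine $m$. Integrate (19) against $M\Phi'(Mt)\,dt$ over $t\ge t_0$. By Step 1, there is a constant $C_2$, independent of the round, such that

$$E\Phi(|T_m|)\le C_2+M^{-3}\sum_{l\ne m}E\Phi(|f_l|)\le C_2+\tfrac14\max_lE\Phi(|f_l|).$$

Put $a_k=\max\{4C_2,\max_mE\Phi(|f_m^{(k)}|)\}$. Then $E\Phi(|T_m|)\le a_k/2$ for every $m$; for backfitting this follows by induction on $m$. By convexity, each component at the end of the round satisfies $E\Phi(|f_m|)\le(1-w/2)a_k$.

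It remains to account for the added constants. For $0<\eta<1$, convexity and the scaling bound give

$$\Phi(|x+y|)\le\frac{\Phi(|x|)}{1-\eta}+\frac{\Phi(|y|)}{\eta}.$$

Taking $\eta=w/4$, we obtain

$$a_{k+1}\le\frac{1-w/2}{1-w/4}\,a_k+C .$$

Thus $\sup_ka_k<\infty$, and the components are uniformly integrable.

*Step 3: convergence.* By (17), $\gamma_k\to0$. In (18), the conditional expectations are therefore bounded by one and tend to zero in probability. The factors $g_m-f_m^{(k)}$ are uniformly integrable, so the right side of (18) tends to zero. Since $G$ is arbitrary, $R(F^{(k)})\to R^*$.

If $EY^2<\infty$, Step 2 bounds the components in $L_2$. Take $G=F^{(l)}$ in (18), apply the Cauchy–Schwarz inequality, and let $l\to\infty$. This gives $R(F^{(k)})-R^*\le C\gamma_k$. Inequality (17) and the recursion of Sect. S.4 then give the rate $O(1/k)$. □
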